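\documentclass[preprint,11pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\begin{frontmatter}

\title{How Universal Adversarial Attacks Reveal the Structure of a Classifier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the two balls model of Sutton et al., adversarial attacks are universal in a strong sense: every perturbation which fools the classifier by a small margin on one typical input also fools it on another.
Their argument needs a nearly flat decision surface and the Euclidean norm.
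We determine which classifiers have this property.
For data in their model, attacks are shared if and only if the classifier is close to a network which reads its input through a light family of linear features and processes them stably in $\ell^\infty$.
The constants do not depend on the dimension $n$, and nothing is assumed about the decision surface.
The same characterisation holds for every norm and every log-concave data distribution, up to powers of $\log n$ and the ratio of the spread of the data to the attack budget.
This rests on a new theorem about convex domains: with high probability, a Gaussian vector equals a sum of $O(\log^4 n)$ differences of dependent copies of any isotropic log-concave vector.
As a by-product, the solution of Talagrand's convexity problem extends from the Gaussian measure to all log-concave measures, with polylogarithmically many summands.
Finally, the usual explanation of universality by a low dimensional subspace is always correct for margins $o(\sqrt{\log n/n})$, and can fail for margins of order $\sqrt{\log n/n}$.
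\end{abstract}

\end{frontmatter}

\section{Introduction}

An adversarial attack changes the label of an input by adding a small perturbation to it~\cite{szegedy}.
One might expect each input to need a perturbation of its own, yet a single perturbation often works on most of a data set~\cite{uap}.
Sutton, Zhou, Tyukin, Gorban, Bastounis and Higham~\cite{sutton} connect this observation with their \emph{paradox of apparent stability}, in which an accurate classifier ignores large random noise but is fooled by small attacks.
In their model, with high probability, \emph{every} perturbation which carries one sampled point a little way past the decision surface also carries a second, independent point past it.
An attacker can therefore run any algorithm on an input of their own, and need never see the victim's.

This is proved in \cite[Theorem~8]{sutton} for a linear classifier.
The extension to decision surfaces with Lipschitz constant $L$ and attacks of size $\delta$ in \cite[Theorem~16]{sutton} requires a margin larger than $2L\delta$, so the surface must still be nearly flat.
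Some hypothesis is unavoidable.
Concentration of measure makes two typical points respond alike to a fixed perturbation, but not to a perturbation chosen after seeing one of them.
For instance, if the decision surface is a sphere enclosing the data, the best attack on each point is radial and does almost nothing to other points.

Other accounts of universality also give sufficient conditions, such as normals or curvature concentrated in a low dimensional subspace~\cite{uap,geometric,dohmatob}.
None of them says what universality \emph{forces} a classifier to look like.
We answer this question for the strong form of universality in~\cite{sutton}.
For that phenomenon we also answer the question, raised at the end of~\cite{sutton}, of what survives for other norms and input domains.
The findings are as follows (precise statements are in Sections~\ref{sec:main} and~\ref{sec:limits}):
\begin{description}
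\item[Structure:] Attacks are shared at a small margin exactly when the classifier is close to a stable network of small weight. The spherical cap estimate of~\cite{sutton}, with a union bound over linear features, is thus the only possible mechanism.
\item[Generality:] Up to logarithms, this holds in every norm and on every convex domain, for budgets comparable with the spread of the data.
\item[Dimension:] A low dimensional subspace governs the classifier when the margin is $o(\sqrt{\log n/n})$, and need not when it is of order $\sqrt{\log n/n}$.
\item[Convexity:] Concentration of the data is not enough. The conclusion fails for data on the vertices of a cube.
\end{description}

If two points $x$ and $z$ share their attacks, then $x-z$ is an approximate period of the classifier.
Approximate periods can be added, but they cannot be averaged or even halved, whereas linear features correspond to a \emph{convex} set of approximate periods.
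We must therefore create convexity using only a few additions.
For the Gaussian measure this is a problem of Talagrand~\cite{talconvex}, recently solved by Hua, Song and Tudose~\cite{hst} following Song~\cite{song}.
We adapt their argument so that the summands stay within the attack budget, which gives the result for the two balls model.
General convex domains need a new construction, which builds Gaussian vectors out of differences of data points.

Section~\ref{sec:notation} fixes notation and Section~\ref{sec:setup} defines the two quantities to be compared.
The main theorems are in Section~\ref{sec:main}, and Section~\ref{sec:limits} examines their sharpness.
Section~\ref{sec:discussion} relates them to earlier work and Section~\ref{sec:conclusion} concludes.
All proofs are in the appendices.

\section{Notation}\label{sec:notation}

Throughout, $n\ge2$, and:
\begin{itemize}
\item $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix, and $\preceq$ is the positive semidefinite order,
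\item $N$ is the norm on $\R^n$ in which attacks are measured, and $\mathbb{B}_\delta=\{s:N(s)\le\delta\}$, with $\mathbb{B}_\infty=\R^n$,
\item $g$ is a standard Gaussian vector in $\R^n$,
\item $C$ and $c$ are positive absolute constants, which may change between occurrences,
\item a distribution is \emph{log-concave} if it has a density with concave logarithm, as the uniform distribution on any convex body does, and \emph{isotropic} if it has mean zero and identity covariance,
\item the \emph{Poincar\'e constant} $C_P(\mu)$ is the least number such that $\Var\psi(X)\le C_P(\mu)\,\E\|\nabla\psi(X)\|^2$ for $X\sim\mu$ and all Lipschitz $\psi$.
\end{itemize}

\section{Measuring the universality of a classifier}\label{sec:setup}

Let $f:\R^n\to\{0,1\}$ be any classifier for which $Z=\{f=0\}$ is non-empty, and let data of class $0$ be sampled from a distribution $\D$.
Multiclass problems are covered by merging the other labels.
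The destabilisation margin of a perturbed point $y$ is
\[
F(y)=\inf_{y'\in Z}N(y-y').
\]
For the linear classifier this is the margin used in~\cite{sutton}, and the following is the two-sided form of their notion of universality.

\begin{definition}[Shared attacks]
Points $x$ and $z$ \emph{share their attacks with margin $t$ and budget $\delta\in(0,\infty]$} if, for every $s\in\mathbb{B}_\delta$,
\[
F(z+s)>t\ \Rightarrow\ f(x+s)\ne0
\quad\text{and}\quad
F(x+s)>t\ \Rightarrow\ f(z+s)\ne0 .
\]
\end{definition}

For independent $x,z\sim\D$, we summarise this property by the \emph{universality margin}
\[
\gamma_\delta=\E\,\Delta_\delta(x,z),
\qquad\text{where}\qquad
\Delta_\delta(x,z)=\sup_{s\in\mathbb{B}_\delta}|F(x+s)-F(z+s)| .
\]
The next lemma, proved in Appendix~\ref{app:prelim}, shows that little is lost by doing so.

\begin{lemma}[The universality margin measures sharing]\label{lem:sharing}
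\leavevmode
\begin{enumerate}
\item[(a)] If $\Delta_\delta(x,z)\le t$, then $x$ and $z$ share their attacks with margin $t$ and budget $\delta$.
\item[(b)] If they share their attacks with margin $t$ and budget $2\delta$, and either $\delta=\infty$ or $x,z\in Z$, then $\Delta_\delta(x,z)\le t$.
\item[(c)] If $\D$ is log-concave, and two independent samples share their attacks with margin $t$ and unlimited budget with probability at least $2/3$, then $\gamma_\infty\le3t$.
\end{enumerate}
\end{lemma}

We next describe the structure which turns out to be responsible.
Let $\Sigma$ be a positive definite matrix describing the spread of the data, specified for each model below.

\begin{definition}[Stable networks and their weight]
A \emph{stable network} with $m$ units is a function
\[
G(y)=\Psi(w_1\cdot y,\dots,w_m\cdot y),
\qquad\text{where}\qquad
|\Psi(v)-\Psi(v')|\le\max_j|v_j-v_j'| .
\]
The \emph{weight} of this representation is
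$\omega(G)=\max_j\|\Sigma^{1/2}w_j\|\sqrt{\log(j+1)}$.
\end{definition}

An example is a ReLU network of any depth whose first layer has rows $w_j$ and whose later layers have rows of $\ell^1$ norm at most $1$.
The distance from the classifier to stable networks of small weight is
\[
\K_\delta=\inf_G\big[\err_\delta(G)+\omega(G)\big],
\quad\text{where}\quad
\err_\delta(G)=\E\sup_{s\in\mathbb{B}_\delta}|F(x+s)-G(x+s)| .
\]
Note that the approximation is required under the worst perturbation of a sampled point, and not merely on the data.

\section{The essence of universality}\label{sec:main}

We show that $\gamma_\delta$ and $\K_\delta$ control each other, first for the data considered in~\cite{sutton} and then in a much more general model.
Theorems~\ref{thm:ball} and~\ref{thm:general} use only that $F$ is $1$-Lipschitz for $N$, so they apply equally to any such score function.

\subsection{Stable networks share their attacks}\label{sec:direct}

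Each class in the two balls model satisfies the following form of the SmAC condition~\cite{gorban,sutton}: $\D$ is supported in a Euclidean unit ball with centre $\bar x$, and its density is at most $A$ times the uniform density on that ball.
In this model we take
\[
N=\|\cdot\|,\qquad \Sigma=I/n,\qquad a=\sqrt{\log(eA)} .
\]
The results for this model are proved in Appendix~\ref{app:ball}.

\begin{theorem}[Stable networks share their attacks]\label{thm:direct}
Let $\D$ satisfy the SmAC condition, and let $G$ be a stable network with weight $\omega>0$.
For every $t>0$,
\[
P\Big(x,z\sim\D:\ \sup_{s\in\R^n}|G(x+s)-G(z+s)|\le t\Big)\ \ge\ 1-6A\cdot2^{-t^2/(8\omega^2)} .
\]
\end{theorem}

A network with $m$ features of unit length has weight $\sqrt{\log(m+1)/n}$.
Its attacks are therefore universal whenever $m=e^{o(n)}$, however far its decision surface is from flat.
Small weight is a real restriction, since every $1$-Lipschitz function is a stable network of weight $O(1)$: take as features twice the points of a $1/2$-net of the sphere.

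\subsection{No other mechanism exists in the two balls model}

Our first main result is the converse.

\begin{theorem}[Universality forces a stable network]\label{thm:ball}
Let $\D$ satisfy the SmAC condition.
For every classifier and every budget $\delta\in(0,\infty]$,
\[
\gamma_\delta\le Ca\,\K_\delta
\qquad\text{and}\qquad
\K_{\delta/2}\le Ca\Big(\gamma_\delta+\frac{a}{\sqrt n}\Big).
\]
\end{theorem}

The additive term has the order of the margin $\gamma_\infty$ of a linear classifier on uniform data.
The hypothesis of the second inequality concerns only pairs of inputs, and the linear features are produced by the proof.
In fact, it is enough that a tiny fraction of pairs share their attacks.

\begin{corollary}[Rare sharing is enough]\label{cor:rare}
Let $\D$ satisfy the SmAC condition.
Suppose that, with probability at least $\alpha>0$, two independent samples are correctly classified and share their attacks with margin $t$ and budget $\delta$.
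Then
\[
\K_{\delta/4}\le Ca\Big(t+\sqrt{\frac{\log(eA/\alpha)}{n}}\Big).
\]
\end{corollary}

\subsection{A generalised model: every norm and every convex domain}

Now let $N$ be any norm, and let $\D$ be any log-concave distribution, with mean $\bar x$ and covariance $\Sigma$.
The spread of the data in the attack norm is measured by $\rho=\E\,N(\Sigma^{1/2}g)$.
For example, $\rho\le1$ for the unit ball with the Euclidean norm, and $\rho\le C\sqrt{\log n}$ for the cube of images $[0,1]^n$ with the $\ell^\infty$ norm.
The results of this subsection are proved in Appendix~\ref{app:general}.

\begin{theorem}[Universality in every norm and convex domain]\label{thm:general}
For every norm, every log-concave $\D$, every classifier and every $\delta\in(0,\infty]$,
\[
\gamma_\delta\le C(\log n)\,\K_\delta
\qquad\text{and}\qquad
\K_{\delta/2}\le C(\log n)^6\Big(1+\frac\rho\delta\Big)\gamma_\delta .
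\]
\end{theorem}

The quantity $\K_\infty$ depends on $\D$ only through $\Sigma$.
With an unlimited budget, a classifier therefore has the same universality margin, up to logarithms, on a ball, a cube, a simplex or any other convex domain with the same covariance.

Comparisons between norms of log-concave and Gaussian vectors do not give the second inequality, because the error incurred by translating a classifier is not a convex function of the translation.
We need the following additive comparison.

\begin{theorem}[Gaussian vectors are short sums of log-concave vectors]\label{thm:sums}
Let $\mu$ be isotropic and log-concave on $\R^n$, let $\kappa=C_P(\mu)+2$, and let $\sigma\in(0,1]$.
There is a probability space carrying a standard Gaussian vector $g$ and random vectors $X_1,X_1',\dots,X_q,X_q'$, each with law $\mu$, where
\[
q\le C\kappa^2(\log n)^2\le C(\log n)^4,
\]
such that
\[
\sigma g=\sum_{i=1}^q(X_i-X_i')
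\]
on an event $\mathcal{E}$ of probability at least $1-1/(100n)$.
Moreover, for every norm $N$,
\begin{equation}\label{eq:length}
\E\Big[\mathbf{1}_{\mathcal{E}}\sum_{i=1}^qN(X_i-X_i')\Big]\le5\kappa\sigma\,\E\,N(g).
\end{equation}
\end{theorem}

The number of terms cannot be bounded independently of $n$: for the cube and $\sigma=1$, comparing largest coordinates gives $q\ge c\sqrt{\log n}$.
The theorem has the following purely geometric consequence.

\begin{corollary}[Talagrand's convexity problem for log-concave measures]\label{cor:convexity}
Let $X$ and $X'$ be independent with the same log-concave law on $\R^n$, and let $S$ be compact with $P(X\in S)\ge5/6$.
Then the Minkowski sum of at most $C(\log n)^5$ copies of $S-S$ contains a symmetric convex set $K$ with $P(X-X'\in K)\ge1/2$.
\end{corollary}

\section{Universality outlasts low dimensional structure}\label{sec:limits}

Theorem~\ref{thm:ball} lets us decide when universality is explained by a low dimensional subspace.
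The results of this section are proved in Appendix~\ref{app:limits}.

\begin{corollary}[Very small margins force low dimension]\label{cor:subspace}
Let $\D$ satisfy the SmAC condition, let $\delta<\infty$, and put $\hat\gamma=\gamma_\delta+n^{-1/2}$.
For every integer $k\ge1$ there is a stable network $G_k$ with at most $k$ units such that
\[
\err_{\delta/2}(G_k)\le Ca^3\hat\gamma\Big(1+\delta\sqrt{\frac{n}{\log(k+1)}}\Big).
\]
\end{corollary}

Fix $A$ and $\delta$.
If $\gamma_\delta=O(n^{-1/2})$, then any fixed accuracy is reached for large $n$ with a number of features independent of $n$.
If $\gamma_\delta=o(\sqrt{\log n/n})$, then $n^{o(1)}$ features give error $o(1)$.
If only $\gamma_\delta=o(1)$, then $e^{o(n)}$ features give error $o(1)$, but they may span the whole space.
The next result shows that the threshold between the last two cases is in the right place.

\begin{theorem}[No subspace at the threshold]\label{thm:nosubspace}
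Let $\D$ be uniform on the unit ball centred at $0$, let $2\le m\le n-1$, and let $0<\epsilon\le\delta/4<\infty$.
Let $f(y)=0$ exactly when $y_1\le\epsilon+\max(y_2,\dots,y_{m+1})$.
Then $\gamma_\infty\le C\sqrt{\log m/n}$.
However, every continuous function $H$ of at most $m/2$ linear features has
\[
\err_\delta(H)\ge\frac{\delta}{12}-C\sqrt{\frac{\log m}{n}} .
\]
\end{theorem}

We end by showing that two features of Theorem~\ref{thm:general} are unavoidable.

\begin{theorem}[Convexity and a logarithm are both needed]\label{thm:needed}
\leavevmode
\begin{enumerate}
\item[(a)] Let $\D$ be uniform on $\{\pm n^{-1/2}\}^n$, with $\Sigma=I/n$ and $N=\|\cdot\|$, and let $\delta\le1$. There is a classifier which labels all the data correctly and has $\gamma_\infty=0$ but $\K_\delta\ge c\delta$.
\item[(b)] Let $\D$ be uniform on $[-1,1]^n$, with the $\ell^\infty$ norm. There is a classifier with $\gamma_\infty\le2$ but $\K_\infty\ge c\sqrt{\log n}$.
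\end{enumerate}
\end{theorem}

\section{Discussion and relation to prior work}\label{sec:discussion}

\subsection{Universal adversarial perturbations}
Moosavi-Dezfooli et al.~\cite{uap,geometric} derive small universal perturbations from normals or curvature shared within a low dimensional subspace.
Dohmatob, Guo and Goibert~\cite{dohmatob} study attacks confined to a subspace under regularity conditions on the decision region.
Charles, Rosenberg and Papailiopoulos~\cite{charles} construct transferable adversarial directions for particular model classes.
Like~\cite{sutton}, these works argue from geometry to universality, and we are not aware of an earlier converse.
Ours concerns the strong notion of~\cite{sutton}, in which all attacks are shared.
The existence of a single universal perturbation is a weaker property, and we make no structural claim about it.

\subsection{Measures of complexity}
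Networks with $\ell^1$ constraints on their rows are classical in generalisation theory~\cite{bartlett}.
The weight $\omega(G)$ bounds the Gaussian width of the set of gradients of $G$, a measure of complexity introduced by Eldan~\cite{eldanwidth} in the study of Gibbs distributions.
Our theorems show that, once a uniform approximation error is allowed, this kind of complexity can be read off from how attacks transfer between inputs.

\subsection{Creating convexity}
For Gaussian data and an unlimited budget, the second inequality of Theorem~\ref{thm:ball} follows quickly from the theorem of Hua, Song and Tudose~\cite{hst} and the majorising measure theorem~\cite{talbook}.
The strategy of Lemma~\ref{lem:dichotomy}, which uses duality and strongly log-concave conditional laws to write a vector as a short sum of Gaussians, comes from~\cite{song,hst}.
We give a full proof because finite budgets need an additional estimate on the size of the summands.

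To our knowledge, Theorem~\ref{thm:sums} and Corollary~\ref{cor:convexity} are new.
Their proofs use the parallel coupling of Klartag and Lehec~\cite{parallel} for Eldan's stochastic localisation~\cite{eldansl}, and an observation of Maurey on bounded stochastic integrals (see~\cite{eldanlehec}).
The new step is to add many independent copies of the coupling, driven by one common Gaussian vector.
Their sum is nearly linear in that vector, and the error can be treated again in the same way.

\section{Conclusion}\label{sec:conclusion}

A classifier whose attacks are shared between typical inputs is close to a stable network of small weight, and conversely.
This holds with dimension-free constants in the two balls model (Theorem~\ref{thm:ball}), and up to logarithms and the factor $1+\rho/\delta$ for every norm and convex domain (Theorem~\ref{thm:general}).
Neither a flat decision surface nor a low dimensional subspace is necessary (Theorem~\ref{thm:nosubspace}).

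We have not optimised the powers of $\log n$, and our proofs give no efficient algorithm for finding the features.
It remains open whether the factor $1+\rho/\delta$ can be removed, and whether a bounded number of summands suffices in Corollary~\ref{cor:convexity}.

\appendix
\gdef\thesection{\Alph{section}}

\section{Auxiliary results and proof of Lemma~\ref{lem:sharing}}\label{app:prelim}

\subsection{Results from the literature}

We use the following published facts.
\begin{enumerate}
\item[(F1)] For $x$ uniform on a unit ball and $\psi$ $1$-Lipschitz, $P(|\psi(x)-\E\psi(x)|\ge t)\le2e^{-cnt^2}$~\cite{ledoux}.

\item[(F2)] For every seminorm $p$ on $\R^n$ there are vectors $w_1,w_2,\dots$ such that $p(u)\le\sup_j|w_j\cdot u|$ for all $u$, and $\|w_j\|\sqrt{\log(j+1)}\le C\,\E p(g)$ for all $j$. This is the convex hull form of the majorising measure theorem \cite[Section~2.11]{talbook}.

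\item[(F3)] A probability density $e^{-\|y\|^2/2-V(y)}$ with $V$ convex is the law of $R(g)$ for a Lipschitz map $R$ whose Jacobian is symmetric with $0\preceq\nabla R\preceq I$ almost everywhere~\cite{caffarelli}. In particular, its covariance is at most $I$.

\item[(F4)] Let $X\sim\mu$ be isotropic and log-concave. Then $C_P(\mu)\le C\log n$~\cite{klartag}, and $\E p(X)\le C(\log n)\,\E p(g)$ for every seminorm $p$. The latter is the bound $C\tau_n\sqrt{\log n}$ of~\cite{eldanlehec}, whose third moment constant satisfies $\tau_n^2\le4\sup_\mu C_P(\mu)$. Also, the density of $\mu$ is at least $e^{-Cn}$ times its supremum on the ball $\|v\|\le1/9$ \cite[Theorem~5.14]{lv}.

\item[(F5)] The average of $m$ independent identically distributed $n\times n$ matrices of norm at most $1$ differs from its mean by more than $t$ in norm with probability at most $2ne^{-mt^2/32}$. For fixed symmetric $A_k$ and independent standard normal $\xi_k$, we have $\E\tr\exp(\sum_k\xi_kA_k)\le\tr\exp(\frac12\sum_kA_k^2)$~\cite{tropp}.

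\item[(F6)] If $M$ is a smooth Lipschitz map from $\R^n$ to a finite dimensional space, $\Theta$ is convex, and $\xi$ is an independent copy of $g$, then $\E\Theta(M(g)-\E M(g))\le\E\Theta(\frac\pi2\sum_k\xi_k\partial_kM(g))$ \cite[Theorem~2.2]{pisier}.
\end{enumerate}

\subsection{Three elementary lemmas}

\begin{lemma}[Union bound]\label{lem:union}
Let $A\ge1$, and suppose that $P(|\xi_j|\ge t)\le A(j+1)^{-t^2/(2\omega^2)}$ for all $j\ge1$ and $t>0$.
Then $P(\max_j|\xi_j|\ge t)\le3A\cdot2^{-t^2/(2\omega^2)}$ for $t\ge2\omega$, and $\E\max_j|\xi_j|\le C\omega\sqrt{\log(eA)}$.
\end{lemma}

\begin{proof}
For $\beta\ge2$ we have $\sum_{j\ge1}(j+1)^{-\beta}\le2^{-\beta}+\int_2^\infty u^{-\beta}du\le3\cdot2^{-\beta}$.
The second claim follows by integrating the first.
\end{proof}

Borell's lemma~\cite{borell} is usually stated for norms, but its proof needs only integer combinations.

\begin{lemma}[Borell's lemma without homogeneity]\label{lem:borell}
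Let $d:\R^n\to[0,\infty]$ be Borel, even and subadditive, and let $Y$ be log-concave.
If $P(d(Y)\le t)\ge2/3$, then $\E d(Y)\le3t$.
\end{lemma}

\begin{proof}
Put $\alpha=P(d(Y)\le t)$ and let $k\ge1$ be an integer.
If $d(u)\le t$ and $d(v)>(2k-1)t$, then $y=((k-1)u+v)/k$ has $d(y)>t$, because $v=ky-(k-1)u$.
Log-concavity therefore gives
\[
1-\alpha\ge\alpha^{1-1/k}\,P\big(d(Y)>(2k-1)t\big)^{1/k} .
\]
The last probability is thus at most $2^{-k}$, and $\E d(Y)\le t+2t\sum_{k\ge1}2^{-k}=3t$.
\end{proof}

\begin{lemma}[From a seminorm to a network]\label{lem:network}
Let $p$ be a seminorm, and suppose that $|\varphi(s)-\varphi(s')|\le\eta+p(s-s')$ on a non-empty set $S$.
Then there is a stable network $G$ with $|\varphi-G|\le\eta$ on $S$ and $\omega(G)\le C\,\E p(\Sigma^{1/2}g)$.
\end{lemma}

\begin{proof}
Applying (F2) to $p(\Sigma^{1/2}\,\cdot)$ gives vectors $w_j$ with the required weight and with $p(u)\le\sup_j|w_j\cdot u|$.
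Finitely many of them suffice.
Indeed $w_j\to0$, and the symmetric convex hull of a long enough initial segment is a neighbourhood of $0$ in the span of all the $w_j$.
Put
\[
\Psi(v)=\inf_{s'\in S}\Big[\varphi(s')+\max_j|v_j-w_j\cdot s'|\Big].
\]
The hypothesis gives $\varphi(s)-\eta\le\Psi((w_j\cdot s)_j)\le\varphi(s)$ for $s\in S$.
So $\Psi$ is finite, and it is $1$-Lipschitz in $\ell^\infty$ as an infimum of such functions.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:sharing}}

(a) If $F(z+s)>t$ then $F(x+s)>0$, so $x+s\notin Z$. The other implication is symmetric.

(b) Let $s\in\mathbb{B}_\delta$.
The value $F(x+s)$ is the infimum of $N(s-s')$ over all $s'$ with $x+s'\in Z$.
We may restrict to $s'\in\mathbb{B}_{2\delta}$: this is vacuous if $\delta=\infty$, and otherwise $s'=0$ is admissible, so only those $s'$ with $N(s-s')\le N(s)$ matter.
For each such $s'$, sharing gives $F(z+s')\le t$, and hence $F(z+s)\le t+N(s-s')$.
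Thus $F(z+s)\le F(x+s)+t$, and we may exchange $x$ and $z$.

(c) We have $\Delta_\infty(x,z)=d(x-z)$, where $d(u)=\sup_y|F(y+u)-F(y)|$ is continuous, even and subadditive.
Since $x-z$ is log-concave, the claim follows from (b) and Lemma~\ref{lem:borell}. \qed

\subsection{Bounded stochastic integrals}

Call a random vector \emph{$b$-tame} if it has the form $\int_0^1H_t\,dB_t$, where $B$ is a finite dimensional Brownian motion for a filtration $(\F_t)$ and $H$ is a predictable matrix process with $\|H_t\|\le b$.
We freely enlarge the filtration by independent Brownian motions, and by independent variables placed in $\F_0$.

Maurey's observation is that if $U=\int_0^1H\,dB$ is $2$-tame and $B'$ is an independent Brownian motion, then
\begin{equation}\label{eq:maurey}
z^\pm_t=\pm\frac12\int_0^tH\,dB+\int_0^t\Big(I-\frac14HH^\top\Big)^{1/2}dB'
\end{equation}
are both Brownian motions, by L\'evy's criterion, and $U=z_1^+-z_1^-$.
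By scaling and the triangle inequality,
\begin{equation}\label{eq:tamenorm}
\E N(U)\le b\,\E N(g)\quad\text{for every $b$-tame $U$ and every norm $N$.}
\end{equation}
If $\Phi$ is an $\F_0$-measurable random map with a deterministic Lipschitz bound and $z$ is a Brownian motion, then It\^o's formula for the heat extension of $\Phi$ gives
\begin{equation}\label{eq:ito}
\Phi(z_1)=\bar\Phi+\int_0^1\E[\nabla\Phi(z_1)\mid\F_t]\,dz_t .
\end{equation}
Here $\bar\Phi$ is the average of $\Phi$ over the standard Gaussian measure, and does not depend on $z$.

\subsection{A dichotomy for Gaussian sums}

The next lemma adapts the argument of~\cite{song,hst}.

\begin{lemma}[A seminorm or four Gaussians]\label{lem:dichotomy}
For every $\mathcal{B}\subset\R^n$, at least one of the following holds.
\begin{enumerate}
\item[(i)] There is a seminorm $p$ with $p\ge1$ on $\mathcal{B}$ and $\E p(g)\le3$.
\item[(ii)] There are dependent standard Gaussian vectors $g_1,\dots,g_4$ such that
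\[
P(g_1-g_2+g_3-g_4\in\mathcal{B})>\frac18
\quad\text{and}\quad
\E\|g_3-g_4\|^2\le1+\sup_{u\in\mathcal{B}}\|u\|^2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that (i) fails.
By Jensen's inequality, a seminorm with $\E p(g)\le3$ satisfies $p(u)\le C\|u\|$, so these seminorms form a compact family.
Hence (i) already fails for a finite subset $\{u_1,\dots,u_k\}$ of $\mathcal{B}$.

For $v_1,\dots,v_k\in\R^n$, put $\ell_0=0$ and $\ell_i(y)=1+v_i\cdot(y-u_i)$, and let $\beta=24\log(k+1)$.
Choose the $v_i$ to minimise $\E\log\sum_{i=0}^ke^{\beta\ell_i(g)}$.
A minimiser exists because this function is at least $\beta\,\E(v_i\cdot(g-u_i))_+$ for each $i\ge1$, which grows linearly in $\|v_i\|$.
Let $\pi_i=e^{\beta\ell_i}/\sum_je^{\beta\ell_j}$, and let $J$ be a random index with $P(J=i\mid g)=\pi_i(g)$.
The first order conditions state that
\[
\E[g\mid J=i]=u_i\qquad(1\le i\le k).
\]
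The convex function $\psi=\max_{0\le i\le k}\ell_i$ is at most $\sum_i\pi_i\ell_i+\beta^{-1}\log(k+1)$, so
\[
\E\psi(g)\le P(J\ne0)+\tfrac1{24}.
\]
Suppose that $P(J\ne0)\le1/8$.
By Markov's inequality, the open symmetric convex set $\{y:\psi(y)<1,\ \psi(-y)<1\}$ then has Gaussian measure at least $2/3$.
It contains no $u_i$, since $\ell_i(u_i)=1$.
By Lemma~\ref{lem:borell}, its gauge satisfies (i) for the finite subset, a contradiction.
Hence $P(J\ne0)>1/8$.

Put $u_0=\E[g\mid J=0]$. The Cauchy--Schwarz inequality gives $P(J=0)\|u_0\|^2\le1$.
Each $\pi_i$ is log-concave, so by (F3) the conditional law of $g-u_i$ given $J=i$ is the image of the Gaussian measure under a map $R_i$ of mean zero with $0\preceq\nabla R_i\preceq I$.
Take a Brownian motion $B$ independent of $J$, and set
\[
g_2=B_1,\qquad Y=R_J(g_2),\qquad g_1=u_J+Y,\qquad W=g_2-Y .
\]
Then $g_1$ is standard Gaussian and $u_J=g_1-g_2+W$.
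The maps $y\mapsto y-R_i(y)$ are $1$-Lipschitz with mean zero, so $W$ is $1$-tame by~\eqref{eq:ito}.
By~\eqref{eq:maurey}, $W=g_3-g_4$ for two standard Gaussian vectors.

Finally, Gaussian integration by parts and the Gaussian Poincar\'e inequality, applied conditionally on $J$, give
\[
\E(g_2\cdot Y)=\E\tr\nabla R_J(g_2)\ge\E\tr\big(\nabla R_J(g_2)^2\big)\ge\E\|Y\|^2 .
\]
Therefore
$\E\|W\|^2\le n-\E\|Y\|^2=\E\|u_J\|^2\le1+\max_{i\ge1}\|u_i\|^2$.
\end{proof}

\subsection{Differences of data points are approximate periods}

For a distribution $\mu$ with a first moment, define
\begin{equation}\label{eq:profile}
\varphi(s)=\E_{z\sim\mu}F(z+s),
\qquad
r(x)=\sup_{s\in\mathbb{B}_\delta}|F(x+s)-\varphi(s)| .
\end{equation}
Both functions are $1$-Lipschitz for $N$.
By Jensen's inequality, $\E_{x\sim\mu}r(x)$ is at most the universality margin under $\mu$.
If $s$ and $s+x-x'$ both lie in $\mathbb{B}_\delta$, then comparing $\varphi$ at each of them with $F(x+s)=F(x'+(s+x-x'))$ gives
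\begin{equation}\label{eq:step}
|\varphi(s+x-x')-\varphi(s)|\le r(x)+r(x') .
\end{equation}
This is a pointwise inequality, so it applies to any coupling of $x$ and $x'$.

\section{Proofs of results for the two balls model}\label{app:ball}

\subsection{Proof of Theorem~\ref{thm:direct}}

A cap at distance $h$ from the centre of the unit ball has relative volume at most $\frac12(1-h^2)^{n/2}$~\cite{sutton}.
Since $\|w_j\|^2\le n\omega^2/\log(j+1)$, it follows that
\[
P\big(|w_j\cdot(x-\bar x)|\ge t\big)\le Ae^{-nt^2/(2\|w_j\|^2)}\le A(j+1)^{-t^2/(2\omega^2)} .
\]
For every $s$ we have
\begin{equation}\label{eq:netpair}
|G(x+s)-G(z+s)|\le\max_j|w_j\cdot(x-\bar x)|+\max_j|w_j\cdot(z-\bar x)| .
\end{equation}
Lemma~\ref{lem:union} with $t/2$ in place of $t$ proves the theorem for $t\ge4\omega$, and the bound is trivial for smaller $t$.
The same lemma gives
\begin{equation}\label{eq:netmean}
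\E\max_j|w_j\cdot(x-\bar x)|\le Ca\,\omega(G),
\end{equation}
which we use below. \qed

\subsection{Proof of Theorem~\ref{thm:ball}}

By~\eqref{eq:netpair} and~\eqref{eq:netmean}, $\gamma_\delta\le2\err_\delta(G)+Ca\,\omega(G)$ for every stable network $G$.
This proves the first inequality.

For the second, we first pass to Gaussian data.
Let $\mu$ be the law of $\bar x+g/\sqrt n$.
For every $1$-Lipschitz $\psi$,
\begin{equation}\label{eq:togauss}
|\E_\D\psi-\E_\mu\psi|\le Ca/\sqrt n .
\end{equation}
Indeed, multiplying the tail bound (F1) by $A$ and integrating compares $\D$ with the uniform distribution.
The latter can be coupled with $\mu$ along rays from $\bar x$ at expected distance at most $2/\sqrt n$.

Define $\varphi$ and $r$ by~\eqref{eq:profile} for this $\mu$.
Applying~\eqref{eq:togauss} to each variable of $\Delta_\delta$, and then to $r$, gives
\[
\max\big(\E_\mu r,\ \E_\D r,\ n^{-1/2}\big)\le\gamma',
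\qquad\text{where}\quad\gamma'=\gamma_\delta+Ca/\sqrt n .
\]
We claim that there is a seminorm $p$ with $\E p(g)\le3$ such that
\begin{equation}\label{eq:coarse}
|\varphi(s)-\varphi(s')|\le200\gamma'\big(21+\sqrt n\,p(s-s')\big)
\qquad\text{for all }s,s'\in\mathbb{B}_{\delta/2}.
\end{equation}
If $\delta<20/\sqrt n$, this holds with $p=0$ because $\varphi$ is $1$-Lipschitz.
Otherwise, apply Lemma~\ref{lem:dichotomy} to
\[
\mathcal{B}=\Big\{\sqrt n\,(s-s'):\ s,s'\in\mathbb{B}_{\delta/2},\ \|s-s'\|\le\tfrac{\delta}{20},\ |\varphi(s)-\varphi(s')|>200\gamma'\Big\}.
\]
Suppose that (ii) holds, and put $x_i=\bar x+g_i/\sqrt n$.
Then
\[
\E\|x_3-x_4\|^2\le\frac1n+\frac{\delta^2}{400}\le\frac{\delta^2}{200} .
\]
By Markov's inequality, each of the events
\[
\|x_3-x_4\|>\delta/2
\qquad\text{and}\qquad
r(x_1)+r(x_2)+r(x_3)+r(x_4)>200\gamma'
\]
has probability at most $1/50$; the first is empty if $\delta=\infty$.
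So there is an outcome on which neither occurs and $x_1-x_2+x_3-x_4=s-s'$ for a pair $s,s'$ as in the definition of $\mathcal{B}$.
The three points $s'$, $s'+x_3-x_4$ and $s$ then lie in $\mathbb{B}_\delta$.
Two applications of~\eqref{eq:step} give $|\varphi(s)-\varphi(s')|\le200\gamma'$, a contradiction.

Hence (i) holds for some $p$.
Given $s,s'\in\mathbb{B}_{\delta/2}$, cut the segment between them into $k$ equal pieces, where $k$ is the least integer exceeding $\max(20,\sqrt n\,p(s-s'))$.
Each piece $u$ has $\|u\|\le\delta/20$ and $p(\sqrt n\,u)<1$, so $\varphi$ changes by at most $200\gamma'$ between its ends.
This proves~\eqref{eq:coarse}.

Lemma~\ref{lem:network} now gives a stable network $G_0$ with $\omega(G_0)\le C\gamma'$ and $|\varphi-G_0|\le C\gamma'$ on $\mathbb{B}_{\delta/2}$.
The translate $G(y)=G_0(y-\bar x)$ has the same features, and for $s\in\mathbb{B}_{\delta/2}$,
\begin{equation}\label{eq:final}
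|F(x+s)-G(x+s)|\le r(x)+|\varphi(s)-G_0(s)|+\max_j|w_j\cdot(x-\bar x)| .
\end{equation}
By~\eqref{eq:netmean}, $\err_{\delta/2}(G)\le Ca\gamma'$, which completes the proof. \qed

\subsection{Proof of Corollary~\ref{cor:rare}}

By Lemma~\ref{lem:sharing}(b), $\Delta_{\delta/2}\le t$ with probability at least $\alpha$.
Let $\bar\Delta$ be the mean of $\Delta_{\delta/2}$ when both points are uniform on the ball.
Applying (F1) in each variable and then the density bound gives
\[
P\big(x,z\sim\D:\ |\Delta_{\delta/2}(x,z)-\bar\Delta|\ge u\big)\le4A^2e^{-cnu^2}.
\]
Hence $\bar\Delta\le t+C\sqrt{\log(eA/\alpha)/n}$ and $\gamma_{\delta/2}\le\bar\Delta+Ca/\sqrt n$.
The result follows from Theorem~\ref{thm:ball}. \qed

\section{Proofs of results for the generalised model}\label{app:general}

Until the end of the proof of Theorem~\ref{thm:sums}, $\mu$ is isotropic and log-concave, $X\sim\mu$ is independent of $g$, and $\kappa=C_P(\mu)+2\le C\log n$.

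\subsection{A Lipschitz denoiser}

Let $\mu_y$ be the conditional law of $X$ given $X+g=y$, which is proportional to $e^{y\cdot x-\|x\|^2/2}\mu(dx)$.
Let $\Gamma(y)$ be its covariance, which is also the Jacobian of its mean as a function of $y$.
By (F3), $0\preceq\Gamma(y)\preceq I$.
Put $M=\E\,\Gamma(X+g)$.

\begin{lemma}[Denoising retains every direction]\label{lem:denoiser}
We have $M\succeq I/\kappa$.
Moreover, there is a random $1$-Lipschitz map $T:\R^n\to\R^n$ with $T(y)\sim\mu_y$ for every $y$.
In particular, $\E\nabla T(y)=\Gamma(y)$ for almost every $y$, and $T(X+g)\sim\mu$ when $T$ is independent of $(X,g)$.
\end{lemma}

\begin{proof}
Let $u$ be a unit vector, and let $\psi(y)$ be the mean of $u\cdot x$ under $\mu_y$, so that $\nabla\psi=\Gamma u$.
The Poincar\'e constant of $X+g$ is at most $C_P(\mu)+1$, and $\Gamma^2\preceq\Gamma$.
The law of total variance gives
\[
1=u^\top Mu+\Var\psi(X+g)\le u^\top Mu+(\kappa-1)\,\E\|\Gamma(X+g)u\|^2\le\kappa\,u^\top Mu .
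\]

The map $T$ is the parallel coupling of~\cite{parallel}, which we recall.
For $t\ge1$, let $v(t,\theta)$ be the mean of the probability measure proportional to $e^{\theta\cdot x-t\|x\|^2/2}\mu(dx)$.
It is $(1/t)$-Lipschitz in $\theta$, by (F3) and scaling.
Using one Brownian motion $W$ for all $y$, solve
\[
\theta^y_t=y+\int_1^tv(\tau,\theta^y_\tau)\,d\tau+W_{t-1} .
\]
Gr\"onwall's inequality gives $\|\theta^y_t-\theta^{y'}_t\|\le t\|y-y'\|$.

Now let $Y\sim\mu_y$, let $W'$ be an independent Brownian motion, and put $\theta_t=y+(t-1)Y+W'_{t-1}$.
By Bayes' formula, the conditional mean of $Y$ given this process up to time $t$ is $v(t,\theta_t)$.
By L\'evy's criterion, $\theta_t-y-\int_1^tv(\tau,\theta_\tau)\,d\tau$ is therefore a Brownian motion started at time $1$.
So $\theta$ solves the same equation as $\theta^y$, and has the same law.
It follows that $\theta^y_t/t$ converges almost surely to a vector $T(y)$ with law $\mu_y$.
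Almost surely this holds for all rational $y$ at once, and then for all $y$ by the Lipschitz bound.
The limit $T$ is $1$-Lipschitz.
\end{proof}

\subsection{Halving a bounded stochastic integral}

\begin{lemma}[One halving step]\label{lem:halving}
Let $U$ be $b$-tame with $0<b\le1$, and let $m\ge\kappa^2$ be an integer.
On an enlarged space there are vectors $X_1^\pm,\dots,X_m^\pm$, each with law $\mu$, and a $(b/2)$-tame vector $U'$, such that
\[
P\Big(U\ne\sum_{j=1}^m(X_j^+-X_j^-)+U'\Big)\le128\,\kappa n\exp\Big(-\frac{m}{2^{13}\kappa^2}\Big).
\]
Each difference $X_j^+-X_j^-$ is $(2\kappa b/m)$-tame.
\end{lemma}

\begin{proof}
\emph{Construction.}
Put $h=\kappa b/m$, so that $h^2\le1/m\le1/4$.
By Lemma~\ref{lem:denoiser}, $(mhM)^{-1}U$ is $1$-tame.
By~\eqref{eq:maurey}, there are Brownian motions $z^\pm$ for a common filtration with
\[
U=mhM(z_1^+-z_1^-).
\]
Take independent copies $(Y_j,\zeta_j,T_j)$ of $(X,g,T)$ for $1\le j\le m$, independent of everything so far, and place them in $\F_0$.
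Define
\[
\Phi_j(z)=T_j\big(Y_j+\sqrt{1-h^2}\,\zeta_j+hz\big),
\qquad
X_j^\pm=\Phi_j(z_1^\pm).
\]
Each $z_1^\pm$ is standard Gaussian and independent of $\F_0$, so $X_j^\pm\sim\mu$.
Each $\Phi_j$ is $h$-Lipschitz, so $X_j^+-X_j^-$ is $2h$-tame by~\eqref{eq:ito}, the terms $\bar\Phi_j$ cancelling.
With $\Phi(z)=mhMz-\sum_j\Phi_j(z)$, the same formula gives
\begin{equation}\label{eq:residual}
U-\sum_{j=1}^m(X_j^+-X_j^-)=\Phi(z_1^+)-\Phi(z_1^-)=\int_0^1Q_t^+\,dz_t^+-\int_0^1Q_t^-\,dz_t^- ,
\end{equation}
where $Q_t^\pm=\E[\nabla\Phi(z_1^\pm)\mid\F_t]$.
Let $U'$ be the right hand side of~\eqref{eq:residual} with $Q_t^\pm$ replaced by zero whenever its norm exceeds $b/4$.
Then $U'$ is $(b/2)$-tame.
It remains to show that this replacement is rarely needed.

\emph{The Jacobian of $\Phi$ is small.}
Write $z$ for either of $z_1^\pm$, and put $y_j=Y_j+\sqrt{1-h^2}\,\zeta_j+hz$.
Then
\[
\nabla\Phi(z)=\kappa b\Big(M-\frac1m\sum_{j=1}^m\nabla T_j(y_j)\Big).
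\]
Given $z$, the matrices $\nabla T_j(y_j)$ are independent and identically distributed, have norm at most $1$, and have mean
\[
M(z)=\E\big[\Gamma(y_1)\mid z\big].
\]
By (F5), their average is within $t$ of $M(z)$ except with probability $2ne^{-mt^2/32}$.

The symmetric matrix $M(z)$ has expectation $M$.
It is smooth in $z$, and Gaussian integration by parts in $\zeta_1$ gives
\[
\partial_kM(z)=\frac{h}{\sqrt{1-h^2}}\,\E\big[(\zeta_1)_k\,\Gamma(y_1)\mid z\big].
\]
The coordinates of $\zeta_1$ are orthonormal, so Bessel's inequality gives $\sum_k\|\partial_kM(z)u\|^2\le2h^2$ for every unit vector $u$.
In other words, $\sum_k(\partial_kM(z))^2\preceq2h^2I$.
Applying (F6) to the trace exponential, and then (F5), we obtain for every real $\lambda$
\[
\E\tr e^{\lambda(M(z)-M)}\le ne^{\pi^2\lambda^2h^2/4} .
\]
Optimising over $\lambda$ of both signs, and using $h^2\le1/m$, gives
\[
P\big(\|M(z)-M\|>t\big)\le2ne^{-t^2/(\pi^2h^2)}\le2ne^{-mt^2/32}.
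\]
Taking $t=1/(16\kappa)$ in the two estimates, we conclude that
\[
P\big(\|\nabla\Phi(z)\|>b/8\big)\le\varepsilon,
\qquad\text{where}\quad
\varepsilon=4n\exp\Big(-\frac{m}{2^{13}\kappa^2}\Big).
\]

\emph{Conclusion.}
We always have $\|\nabla\Phi\|\le2\kappa b$.
Doob's inequality for the submartingale $(\|Q_t^\pm\|-b/8)_+$ therefore gives
\[
P\Big(\sup_t\|Q_t^\pm\|>b/4\Big)\le\frac8b\cdot2\kappa b\,\varepsilon=16\kappa\varepsilon .
\]
Outside these two events, $U'$ almost surely equals~\eqref{eq:residual}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sums}}

We first record that, writing $d_{TV}$ for the total variation distance between laws,
\begin{equation}\label{eq:shift}
d_{TV}(X+u,X)\le Cn\|u\|\qquad\text{for every }u\in\R^n .
\end{equation}
Let $\pi$ be the density of $\mu$, let $\|v\|\le1/9$, and let $0<\tau\le1/2$.
By log-concavity and (F4),
\[
\pi((1-\tau)x+\tau v)\ge\pi(x)^{1-\tau}\pi(v)^\tau\ge e^{-Cn\tau}\pi(x).
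\]
So $(1-\tau)X+\tau v$ has density at most $e^{Cn\tau}\pi$, and is within $Cn\tau$ of $X$ in total variation.
Comparing this with the case $v=0$ and rescaling gives $d_{TV}(X+\frac{\tau}{1-\tau}v,X)\le Cn\tau$.
This proves~\eqref{eq:shift} for $\|u\|\le1/9$, and it is trivial for larger $u$.

Now start from $U_0=\sigma B_1$, where $B$ is a Brownian motion and $g=B_1$.
Apply Lemma~\ref{lem:halving} $L$ times, obtaining $(\sigma2^{-l})$-tame vectors $U_l$ for $l\le L$.
Take $X'\sim\mu$ independent of everything else.
By~\eqref{eq:shift} and~\eqref{eq:tamenorm}, the law of $X'+U_L$ is within $Cn^{3/2}2^{-L}$ of $\mu$ in total variation.
So, on an enlarged space, there is $X''\sim\mu$ with $U_L=X''-X'$ except with that probability.

Let $\mathcal{E}$ be the event that all $L+1$ identities hold.
On $\mathcal{E}$, the vector $\sigma g$ is a sum of $q=Lm+1$ differences of vectors with law $\mu$, and
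\[
1-P(\mathcal{E})\le128\,L\kappa n\exp\Big(-\frac{m}{2^{13}\kappa^2}\Big)+Cn^{3/2}2^{-L}.
\]
This is at most $1/(100n)$ for $L=\lceil C_1\log n\rceil$ and $m=\lceil C_2\kappa^2\log n\rceil$, with suitable absolute constants $C_1$ and $C_2$.
Finally, by~\eqref{eq:tamenorm}, the left hand side of~\eqref{eq:length} is at most
\[
\Big(\sum_{l\ge0}2\kappa\sigma2^{-l}+\sigma\Big)\E N(g)\le5\kappa\sigma\,\E N(g),
\]
which completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:general}}

Replacing $F$ by $F(\bar x+\Sigma^{1/2}\,\cdot)$ and $N$ by $N(\Sigma^{1/2}\,\cdot)$, we may assume that $\mu=\D$ is isotropic, so that $\rho=\E N(g)$.
By (F4) and Lemma~\ref{lem:union}, every stable network satisfies
\begin{equation}\label{eq:netlc}
\E\max_j|w_j\cdot x|\le C(\log n)\,\E\max_j|w_j\cdot g|\le C(\log n)\,\omega(G).
\end{equation}
Together with~\eqref{eq:netpair}, this proves the first inequality.

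For the second, define $\varphi$ and $r$ by~\eqref{eq:profile}, and put
\[
\sigma=\min\Big(1,\frac{\delta}{1000\kappa\rho}\Big).
\]
Let $q$ be given by Theorem~\ref{thm:sums}, and take any $\eta>200q\gamma_\delta$.
Apply Lemma~\ref{lem:dichotomy} to
\[
\mathcal{B}=\big\{(s-s')/\sigma:\ s,s'\in\mathbb{B}_{\delta/2},\ |\varphi(s)-\varphi(s')|>\eta\big\}.
\]
Suppose that (ii) holds.
To each of $g_1,-g_2,g_3,-g_4$ attach the vectors and the event of Theorem~\ref{thm:sums}, sampled from their conditional law given the Gaussian vector.
Except with probability $1/25$, all four events occur, and then
\[
\sigma(g_1-g_2+g_3-g_4)=\sum_{i=1}^{4q}(X_i-X_i') .
\]
By~\eqref{eq:length} and Markov's inequality, after discarding two further events of probability at most $1/25$ each, we also have
\[
\sum_{i=1}^{4q}N(X_i-X_i')\le\frac\delta2
\qquad\text{and}\qquad
\sum_{i=1}^{4q}\big(r(X_i)+r(X_i')\big)\le\eta .
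\]
Since $3/25<1/8$, there is an outcome on which all this holds and $\sum_i(X_i-X_i')=s-s'$ for a pair $s,s'$ as in the definition of $\mathcal{B}$.
The path from $s'$ to $s$ with steps $X_i-X_i'$ stays in $\mathbb{B}_\delta$.
Applying~\eqref{eq:step} to each step gives $|\varphi(s)-\varphi(s')|\le\eta$, a contradiction.

Hence (i) holds for some seminorm $p$.
Cutting segments into equal pieces as before gives
\[
|\varphi(s)-\varphi(s')|\le\eta+\frac\eta\sigma\,p(s-s')
\qquad\text{for all }s,s'\in\mathbb{B}_{\delta/2}.
\]
Lemma~\ref{lem:network} provides a stable network of weight at most $C\eta/\sigma$ which is within $\eta$ of $\varphi$ on $\mathbb{B}_{\delta/2}$.
By~\eqref{eq:final} and~\eqref{eq:netlc},
\[
\K_{\delta/2}\le\gamma_\delta+\eta+C(\log n)\,\eta/\sigma .
\]
The result follows on letting $\eta$ decrease to $200q\gamma_\delta$, since $q\le C(\log n)^4$ and $1/\sigma\le C(\log n)(1+\rho/\delta)$. \qed

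\subsection{Proof of Corollary~\ref{cor:convexity}}

The statement is affinely invariant, so we assume that $X$ is isotropic.
Let $d(u)\in[0,\infty]$ be the least number of elements of $S-S$ with sum $u$.
This function is Borel, even and subadditive, and $P(d(X-X')\le1)\ge25/36$.
Lemma~\ref{lem:borell} gives $\E d(X-X')\le3$.
By inserting an independent third copy, $\E d(Y-Y')\le6$ for \emph{every} coupling of two copies $Y,Y'$ of $X$.

Apply Lemma~\ref{lem:dichotomy} to $\mathcal{B}=\{d>600q\}$, where $q$ is given by Theorem~\ref{thm:sums} with $\sigma=1$.
As in the previous proof, $g_1-g_2+g_3-g_4$ is a sum of $4q$ such differences except with probability $1/25$.
By Markov's inequality it lies in $\mathcal{B}$ with probability at most $2/25$, so (ii) is impossible.

Thus $d\le600q$ on $\{p<1\}$ for a seminorm $p$ with $\E p(g)\le3$.
By subadditivity, $d\le600qk$ on $K=\{p<k\}$ for every positive integer $k$.
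By (F4) and Markov's inequality, $P(X-X'\in K)\ge1/2$ for some $k\le C\log n$.
Since $0\in S-S$, the set $K$ is contained in the sum of $600qk\le C(\log n)^5$ copies of $S-S$. \qed

\section{Proofs of results in Section~\ref{sec:limits}}\label{app:limits}

\subsection{Proof of Corollary~\ref{cor:subspace}}

By Theorem~\ref{thm:ball}, there is a stable network with $\err_{\delta/2}(G)+\omega(G)\le Ca^2\hat\gamma$.
Form $G_k$ by freezing each feature with $j>k$ at the value $w_j\cdot\bar x$.
For $s\in\mathbb{B}_{\delta/2}$,
\[
|G(x+s)-G_k(x+s)|\le\max_j|w_j\cdot(x-\bar x)|+\frac\delta2\,\omega(G)\sqrt{\frac{n}{\log(k+1)}},
\]
and the result follows from~\eqref{eq:netmean}. \qed

\subsection{Proof of Theorem~\ref{thm:nosubspace}}

The set $Z$ is a union of half-spaces with unit normals $w_j=(\mathbf{e}_1-\mathbf{e}_{j+1})/\sqrt2$, so
\[
F(y)=\Big(\min_{j\le m}w_j\cdot y-\frac{\epsilon}{\sqrt2}\Big)_+ .
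\]
This is a stable network of weight $\sqrt{\log(m+1)/n}$, and the bound on $\gamma_\infty$ follows from Theorem~\ref{thm:ball}.

Let $\Pi$ be the orthogonal projection onto the span of $\mathbf{e}_1$ and the features of $H$.
Then $\sum_{j\ge2}\|\Pi\mathbf{e}_j\|^2\le m/2$, so $\|\Pi\mathbf{e}_j\|^2\le1/2$ for some $2\le j\le m+1$.
The vector $v=\mathbf{e}_j-\Pi\mathbf{e}_j$ has $\|v\|\le1$, $v_1=0$ and $v_j\ge1/2$.
Put $s=\frac\delta2\mathbf{e}_1$ and $s'=s+\frac\delta2v$, both in $\mathbb{B}_\delta$.
Then $F(s)-F(s')\ge\delta/(4\sqrt2)$, while $H(x+s)=H(x+s')$ for every $x$.
So $H$ differs from $F$ at one of $x+s$ and $x+s'$ by at least
\[
\frac{\delta}{8\sqrt2}-\max_j|w_j\cdot x| .
\]
Taking expectations and using~\eqref{eq:netmean} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:needed}}

(a) Let $Z$ be the closed $(\delta/2)$-neighbourhood of the set of vectors whose coordinates are all odd multiples of $n^{-1/2}$.
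The difference of any two data points is a period of $F$, so $\gamma_\infty=0$.
Let $s$ be uniform on $\{\pm\delta n^{-1/2}\}^n$.
For every data point $x$ we have $F(x)=0$ and $F(x+s)=\delta/2$.
For every stable network, Hoeffding's inequality and Lemma~\ref{lem:union} give $\E|G(x+s)-G(x)|\le C\delta\,\omega(G)$.
Hence $\delta/2\le2\err_\delta(G)+C\delta\,\omega(G)$, and so $\K_\delta\ge c\delta$.

(b) Let $Z=[-1,1]^n$, so that $F(y)=(\|y\|_\infty-1)_+$ and $\gamma_\infty\le\E\|x-z\|_\infty\le2$.
If $F-G$ is bounded on $\R^n$, then scaling $y$ to infinity shows that $\|y\|_\infty\le\max_j|w_j\cdot y|$ for every $y$.
Since $\Sigma=I/3$, Lemma~\ref{lem:union} gives $c\sqrt{\log n}\le\E\|g\|_\infty\le C\omega(G)$. \qed

\end{document}
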